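# Snake Monarch: Causal Monarch Convolutions of Every Order Without Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Monarch convolutions replace the Fourier transform in a long convolution by a learnable product of $p$ block-diagonal factors. Autoregressive models need this operation to remain causal while the factors are trained. Fu et al. guarantee causality by padding an input of length $n$ to size $N\approx 2n$ when $p=2$. For general $p$ they use $N\approx 2^pn$ and have only $O(pN^{2/p})$ parameters. We show that no padding is needed at any order. For $N=n$ we characterize all causal Monarch convolutions and prove that they have exactly $N+\frac p2N(N^{1/p}-1)$ identifiable parameters. If tokens are stored in Gray code order, a real family of this dimension generically has full receptive field and maximal rank between past and future. Ordinary convolution does require $N\ge 2n-1$. At $N=2n$ we extend the theorem of Fu et al. to every order, over both $\mathbb R$ and $\mathbb C$, with at least $\frac18N^{1+1/p}+\frac34N-pN^{1/p}$ identifiable parameters. This answers their open questions on padding and parameter count. Both leading terms are optimal among irreducible families that contain the Fourier transform.

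## 1 Introduction

Long convolutions mix a sequence in sub-quadratic time by transforming it, multiplying pointwise, and transforming back. The Monarch Mixer architecture of Fu et al. [1] lets the transform be a learnable Monarch matrix [2]. At order $p$ and size $N$, such a matrix is a product of $p$ block-diagonal factors with blocks of size $b=N^{1/p}$. It is applied in $O(pN^{1+1/p})$ operations.

A general Monarch matrix lets future tokens affect past outputs. The main theorem of [1, Theorem 3] prevents this at order 2 by combining degree conditions with zero padding by a factor of 2. Its extension to order $p$ pads by a factor of $2^p$ and allows only Kronecker products. Fu et al. leave open whether a factor of 2 suffices at every order, and whether about $N^{1+1/p}$ parameters can be kept [1, Appendix D and D.6.5]. We study the question behind both problems: *how much padding, and how many parameters, does causality cost?*

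| Family | Order | Field | $N/n$ | Parameters |
|---|---|---|---|---|
| [1, Theorem 3] | 2 | $\mathbb C$ | $\approx2$ | $O(N^{3/2})$ |
| [1, Appendix D.6] | any | $\mathbb R$ | $\approx 2^p$ | $O(pN^{2/p})$ |
| Tower Monarch (Theorem 4) | any | $\mathbb R$ or $\mathbb C$ | 2 | $\ge\frac18N^{1+1/p}$ |
| Snake Monarch (Theorems 2, 3) | any | $\mathbb R$ or $\mathbb C$ | **1** | $N+\frac p2N(N^{1/p}-1)$ |

*Table 1: Causal Monarch convolutions. The last two rows count only parameters that change the computed map.*

**No Padding.** For $N=n$ we give a necessary and sufficient condition for causality (Theorem 1) and an explicit family of the largest possible dimension (Theorem 2). When tokens are stored in their natural order, every unpadded causal map has outputs that cannot see the preceding token. Storing them in snake order removes this obstruction, and every output then generically sees its whole past (Theorem 3).

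**Padding by Two.** Some padding is necessary if the family is to contain ordinary convolution. For $N=2n$ we extend the family of [1, Theorem 3] to all orders and give a real version with a fast inverse (Theorem 4). We also prove a matching upper bound on the number of parameters (Theorem 5).

**Summary.** Causality can be had without padding while keeping about half of all Monarch parameters. Already at $p=2$, Snake Monarch uses a transform of half the size of the one in [1] and has asymptotically $2\sqrt2$ times as many identifiable parameters.

## 2 Preliminaries

Throughout, $b,p\ge2$, $N=b^p$, $s=N/b$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $[m]=\{0,\dots,m-1\}$, and $j=\sum_a j_ab^a$ is the base-$b$ expansion of $j$.

**Monarch Matrices.** An *$a$-line* is a set of $b$ indices in $[N]$ that differ only in digit $a$. A *level-$a$ factor* is a matrix $\mathbf B_a$ with $\mathbf B_a[x,y]=0$ unless $x$ and $y$ lie on a common $a$-line. It has one $b\times b$ block for each line. An order-$p$ Monarch matrix is a product

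$$\mathbf M=\mathbf P\mathbf B_0\mathbf B_1\cdots\mathbf B_{p-1},\tag{1}$$

where $\mathbf P$ reverses the digits. For $p=2$ this is the form $\mathbf{PLPRP}$ of [1]. In general it is their $p$-variate Monarch matrix, with digit reversal as the input permutation. The class contains the DFT matrix $\mathbf F[i,j]=\omega^{ij}$, where $\omega$ is a primitive $N$th root of unity.

**Monarch Convolution.** For invertible $\mathbf M$ and $\mathbf k,\mathbf u\in\mathbb F^n$ with $n\le N$, put

$$\Phi_{\mathbf M}(\mathbf k,\mathbf u)=\Big(\mathbf M^{-1}\big(\mathbf M(\mathbf k,\mathbf 0)\odot\mathbf M(\mathbf u,\mathbf 0)\big)\Big)[0:n-1]=\mathbf K(\mathbf k)\,\mathbf u .$$

A *layout* is a total order $\prec$ on $[n]$. The $t$th token is stored at the $t$th position of this order, in both input and output. The *natural* layout is the usual order.

We call $\mathbf M$ *causal* if $\mathbf K(\mathbf k)$ is lower triangular with respect to $\prec$ for every $\mathbf k$. It has *full receptive field* if, for some $\mathbf k$, we have $\mathbf K(\mathbf k)[i,j]\ne0$ whenever $j\preceq i$. A causal map restricts to a causal map on each prefix, so other sequence lengths are handled by rounding up.

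**Counting Parameters.** Different matrices can compute the same map. We therefore define the *dimension* of a family of matrices to be the dimension of the Zariski closure of its set of bilinear maps $\Phi_{\mathbf M}$ in $\mathbb C^{n^3}$. This is the number of identifiable parameters.

## 3 Causal Monarch Matrices

This section defines the two constructions and gives their cost.

### 3.1 Snake Monarch

Let $n=N$ and fix a layout $\prec$. Its *triangular family* consists of the matrices

$$\mathbf M=\mathbf P\mathbf D\mathbf U,\qquad \mathbf U=\mathbf B_0\cdots\mathbf B_{p-1},\tag{2}$$

where $\mathbf D$ is invertible and diagonal, and each level-$a$ factor $\mathbf B_a$ is $\prec$-lower triangular with unit diagonal. For these matrices, $\mathbf K(\mathbf k)=\mathbf U^{-1}\operatorname{diag}(\mathbf{DUk})\,\mathbf U$.

A *slab* is a set $\{j:j_{p-1}=c\}$. The *snake layout* visits slabs $0,1,\dots,b-1$ in turn. It orders the even slabs by the snake layout on $p-1$ digits, and the odd slabs by the reverse of that layout. This is the reflected Gray code. For $p=2$ it reverses every second row of a $b\times b$ array. For $b=2$ and $p=3$ it is $0,1,3,2,6,7,5,4$.

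**Snake Monarch** is the triangular family of the snake layout. The layout commutes with position-wise layers, so it need not be undone between them.

Given the transformed kernel, the map consists of $p$ batched triangular products, one pointwise product, and $p$ batched triangular solves. This takes $N+pN(b-1)$ multiplications. Every intermediate value is causal, so the same computation runs online in $O(pb)$ operations per token.

### 3.2 Tower Monarch

Let $b$ be even, $h=b/2$ and $n=N/2=hs$, and use the natural layout. Fix a polynomial $g$ with $g(0)=1$ and $\deg g<b$. Define rational functions

$$z_0=Z,\qquad z_{a+1}=\frac{z_a^{\,b}}{g(z_a)} .$$

We need distinct points $\alpha_0,\dots,\alpha_{N-1}$ with the following property. For every $a\in[p]$, the value $z_a(\alpha_i)$ is not a root of $g$ and depends only on $i\bmod b^{p-a}$. We use two choices.

- **Fourier tower** ($\mathbb F=\mathbb C$). Take $g=1$ and $\alpha_i=\omega^i$.
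- **Chebyshev tower** ($\mathbb F=\mathbb R$). Let $\varphi(x)=2T_b(1+x/2)-2$, where $T_b(\cos\theta)=\cos b\theta$. This polynomial is monic and vanishes at $0$, and each point of $(-4,0)$ has $b$ distinct preimages in $(-4,0)$. Take $g(Z)=Z^b\varphi(1/Z)$, so that $1/z_{a+1}=\varphi(1/z_a)$. Starting from $x^{(0)}_0=-2$, name the preimages of $x^{(r)}_i$ as $x^{(r+1)}_{i+cb^r}$ for $c\in[b]$. Set $\alpha_i=1/x^{(p)}_i$. Then $z_a(\alpha_i)=1/x^{(p-a)}_{i\bmod b^{p-a}}$, which gives the required property.

The learnable data are polynomials $\ell_{a,t}\in\mathbb F[X]$, for $a\in[p]$ and $t\in[b^{a+1}]$. Each has degree less than $b$ and vanishes at $0$ to order exactly $t_a$. We also require $\deg\ell_{p-1,t}<h$ for $t<n$. The **Tower Monarch** matrix is

$$\mathbf M[i,j]=q_j(\alpha_i),\qquad q_j=w\prod_{a=0}^{p-1}\ell_{a,\;j\bmod b^{a+1}}(z_a),\qquad w=\prod_{a=0}^{p-2}\frac1{g(z_a)}.\tag{3}$$

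For $p=2$ the Fourier tower gives $q_j=\ell_{0,\,j\bmod b}(Z)\,\ell_{1,j}(Z^b)$, which is the basis of [1, Theorem 3].

Each block of (3) is a fixed row-scaled Vandermonde matrix times a triangular matrix of learnable coefficients. Once the fixed parts are inverted, both $\mathbf M$ and $\mathbf M^{-1}$ are applied in $O(pNb)$ operations. For the real order-2 matrices of [1, Appendix D.5], fast inversion was left open in general.

## 4 Theoretical Analysis: The Cost of Causality

We state the results here and indicate why they hold. Appendix A contains the complete proofs.

**Causality Without Padding.** The *pivot* of a nonzero row is its last nonzero position in a given order of the columns. A square matrix is a *staircase* if its rows are nonzero and have distinct pivots. Equivalently, it is an invertible lower triangular matrix with its rows permuted.

For an invertible matrix (1), put $\mathbf M_a=\mathbf B_a\cdots\mathbf B_{p-1}$ and $\mathbf M_p=\mathbf I$. Row $x$ of $\mathbf M_{a+1}$ is supported on indices congruent to $x$ modulo $b^{a+1}$. The rows indexed by one $a$-line therefore have disjoint supports. Their $\prec$-pivots order that line, and we call this its *induced order*.

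**Theorem 1.** *Let $n=N$ and fix any layout. An invertible Monarch matrix (1) is causal if and only if every block of every $\mathbf B_a$ is a staircase for the induced order of its line.*

The reason is that causality requires the rows of $\mathbf M$ to have $N$ distinct pivots. A Monarch factor can lose a pivot but can never create one.

**Theorem 2.** *Let $n=N$ and fix any layout. Every matrix of the triangular family (2) is causal, and distinct parameters give distinct maps. The family has dimension*

$$N+\tfrac p2N(b-1).$$

*The set of all causal Monarch matrices has the same dimension.*

**Receptive Field.** The layout has no effect on the dimension, but it determines which inputs an output can see.

**Theorem 3.** *Let $n=N$.*

*(a) For almost every Snake Monarch matrix and kernel $\mathbf k$, all entries $\mathbf K(\mathbf k)[i,j]$ with $j\preceq i$ are nonzero. Moreover, for every $t$, the submatrix that maps the first $t$ tokens to the last $N-t$ outputs has rank $\min(t,N-t)$.*

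*(b) In the natural layout, every causal Monarch matrix has at least $N/b-1$ indices $t$ such that $\mathbf K(\mathbf k)[t+1,t]=0$ for all $\mathbf k$.*

Part (a) uses the fact that adjacent slabs run in opposite directions. A move within a slab that goes backward in time in one of them goes forward in the other. The rank statement implies that a linear recurrence computing the same operator, even a time-varying one, needs a state of size $\lfloor N/2\rfloor$.

**When Padding Is Necessary.** In (2), the weight that an output gives to the current token varies with the position. This is unavoidable without padding.

**Proposition 1.** *Let $\mathbf M$ be any invertible causal $N\times N$ matrix. If the $n$ linear forms $\mathbf k\mapsto\mathbf K(\mathbf k)[t,t]$ span a space of dimension $\delta$, then $N\ge2n-\delta$.*

Ordinary convolution has $\delta=1$, and so do all the maps in the next theorem. Their size $N=2n$ is thus within one of the minimum.

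**Padding by Two at Every Order.** Let $*$ denote ordinary causal convolution, that is, multiplication in $\mathbb F[Z]/(Z^n)$.

**Theorem 4.** *Let $b$ be even and $n=N/2$.*

*(a) For either tower, (3) is an invertible, causal Monarch matrix of order $p$.*

*(b) Each of the two families has dimension at least $\frac18Nb+\frac34N-p(b-1)$.*

*(c) The Fourier family contains $\mathbf F$, which computes $*$. Every map of the Fourier family whose polynomials $\ell_{a,t}$ are real is a limit of maps of the Chebyshev family. Almost every member of either family has full receptive field.*

Only the top digit is padded, because overflow in a lower digit carries into the next one. The weight $w$ makes this work over the reals: it gives the basis functions and their products a common denominator.

**Optimality of the Parameter Count.** Call a family *irreducible* if its Zariski closure in $GL_N(\mathbb C)$ is irreducible. The tower families are irreducible, as is the image of any analytic parameterization on a connected open set.

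**Theorem 5.** *Let $b$ be even and $n=N/2$, with the natural layout. Every irreducible family of causal order-$p$ Monarch matrices that contains $\mathbf F$ has dimension at most $\frac18Nb+\frac34N+4pb$.*

The largest such family therefore has dimension

$$\tfrac18N^{1+1/p}+\tfrac34N+O(pN^{1/p}).$$

The theorem assumes no degree conditions. We prove it by linearizing at $\mathbf F$ and examining one cyclic diagonal of the perturbation at a time. The Monarch structure makes the diagonal periodic, and causality makes it additive on a range of indices. Most diagonals can meet both conditions only by vanishing.

For $p=2$, Theorems 4 and 5 show that the family of [1] has dimension $(1+o(1))\,n^{3/2}/(2\sqrt2)$. Snake Monarch has dimension exactly $n^{3/2}$.

## 5 Related Work

**Causal Structured Mixers.** The closest work is [1]. From it we take the view of Monarch matrices as polynomial evaluation and the use of minimum degrees to enforce causality. The Fourier tower is the direct extension of its order-2 basis. FlashFFTConv [3] computes zero-padded convolutions through order-$p$ Monarch decompositions, with the transform fixed to the DFT. Caracal [4] also uses the padded FFT, and CNet [5] uses a fixed triangularly masked DFT. We know of no earlier work that resolves the questions of [1] for learnable factors.

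**Fast Transforms and Bilinear Complexity.** Püschel and Moura [6] derive real FFT-type algorithms from compositions of Chebyshev polynomials, and [1] also uses these polynomials for its real constructions. Product bases along a tower of maps appear in [7], and towers of rational maps in [8]. For ordinary convolution, the bound $N\ge2n-1$ is a classical tensor rank bound [9]. The rescaling in Theorem 4(c) is the usual degeneration argument from approximate bilinear algorithms [10]. The snake layout is Gray's reflected code [11] in base $b$.

**Geometry of Structured Matrices.** The dimensions of butterfly and Monarch varieties, without a causality constraint, are computed in [12, 13]. The rank-one block identities that we use appear in [2]. Bounding families through the Fourier matrix by first-order deformations is a standard method for complex Hadamard matrices [14]. We apply it to a different system of equations.

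## 6 Discussion and Conclusion

Causal Monarch convolutions exist at every order without padding, with the largest possible number of parameters and with full receptive field. A factor of 2 suffices at every order to retain ordinary convolution.

The results have limits. Snake Monarch cannot compute ordinary convolution, by Proposition 1. We show only that the real tower approximates it. Theorem 5 concerns families through the DFT and does not classify all padded causal matrices. All statements assume exact arithmetic, and we have not studied conditioning or trained models with these layers.

## Appendix A: Proofs for Section 4

Section A.1 collects background. Sections A.2–A.4 treat the unpadded case, and Sections A.5–A.7 treat padding.

### A.1 Background and Notation

Each factor in (1) changes only its own digit. Hence entry $(x,j)$ of $\mathbf B_0\cdots\mathbf B_{p-1}$ is a single product, with one entry from each factor. The entry taken from $\mathbf B_a$ is indexed by the digits $x_{p-1},\dots,x_a$ and $j_a,\dots,j_0$. Reversing the digits of $x$, we find that $\mathbf M$ is Monarch exactly when there are functions $\beta_a$ with

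$$\mathbf M[i,j]=\prod_{a=0}^{p-1}\beta_a\big(i\bmod b^{p-a},\;j\bmod b^{a+1}\big).\tag{4}$$

Permuting the rows of $\mathbf M$ does not change $\Phi_{\mathbf M}$.

We use three standard facts. The first follows from the constant rank theorem, and the other two can be found in [15].

1. An injective rational map on a nonempty Zariski open subset of $\mathbb F^m$ has an image whose Zariski closure has dimension $m$.
2. If an irreducible variety satisfies a system of equations, its dimension is at most that of the solution space of the linearized system at any one of its points.
3. If every nonempty fiber of a morphism on an irreducible variety $Y$ has dimension at least $m$, then the image has dimension at most $\dim Y-m$.

### A.2 Proof of Theorem 1

**Lemma 1.** *For $n=N$, an invertible matrix $\mathbf M$ is causal if and only if it is a staircase for $\prec$.*

*Proof.* As $\mathbf k$ varies, $\mathbf K(\mathbf k)$ ranges over the matrices $\mathbf M^{-1}\mathbf\Lambda\mathbf M$ with $\mathbf\Lambda$ diagonal. If $\mathbf M$ is lower triangular up to a row permutation, all of these are lower triangular.

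Conversely, suppose that $\mathbf M$ is causal, and choose $\mathbf\Lambda$ with distinct entries. The row vectors supported on the first $t$ positions form a subspace that is invariant under right multiplication by $\mathbf M^{-1}\mathbf\Lambda\mathbf M$. This subspace is spanned by $t$ left eigenvectors, and hence by $t$ rows of $\mathbf M$. So for every $t$, exactly $t$ rows have their pivot among the first $t$ positions. The pivots are therefore distinct. ∎

Let $S_a$ be the set of pivots of the rows of $\mathbf M_a$, so that $S_p=[N]$. Fix an $a$-line. The rows of $\mathbf M_a=\mathbf B_a\mathbf M_{a+1}$ on this line are nonzero combinations of the rows of $\mathbf M_{a+1}$ on the same line. Those rows have disjoint supports, so the pivot of a combination is the latest pivot among the rows it uses.

It follows that $S_a\subseteq S_{a+1}$. It also follows that the line keeps all $b$ of its pivots exactly when its block is a staircase for the induced order.

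If all blocks are staircases, then $S_0=[N]$. If some block of $\mathbf B_a$ is not, then two rows of $\mathbf M_a$ share a pivot, and $|S_0|\le|S_a|<N$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

The matrix $\mathbf L=\mathbf{DU}$ in (2) is invertible and lower triangular, so $\mathbf M$ is causal. There are $N$ parameters in $\mathbf D$ and $\frac Nb\binom b2$ in each factor. The total is $N+\frac p2N(b-1)$.

**Identifiability.** The nonzero linear forms on $\mathbb F^N$ that are multiplicative for $\odot$ are the coordinates. Hence the rows of $\mathbf L$ are exactly the nonzero linear forms $f$ that satisfy

$$f(\Phi_{\mathbf M}(\mathbf k,\mathbf u))=f(\mathbf k)f(\mathbf u)\quad\text{for all }\mathbf k,\mathbf u.$$

Row $x$ is the one with pivot $x$, so $\Phi_{\mathbf M}$ determines $\mathbf L$. By the product formula in Section A.1, $\mathbf L[x,x]=\mathbf D[x,x]$, and $\mathbf L[x,y]=\mathbf D[x,x]\,\mathbf B_a[x,y]$ for $x\neq y$ on a common $a$-line. Thus $\mathbf L$ determines all the parameters, and Fact 1 gives the dimension.

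**Upper bound.** Take any causal matrix (1). By Theorem 1 its blocks are staircases. Scale the rows of $\mathbf B_{p-1}$ so that the pivot entries of its blocks equal 1, and absorb the scalars into the columns of $\mathbf B_{p-2}$. This changes no zero pattern.

Continuing down to $\mathbf B_0$ gives $\mathbf M=\mathbf{PDB}_0\cdots\mathbf B_{p-1}$, where each block is unit lower triangular up to permutations of its rows and columns. There are finitely many choices of these permutations, and each leaves $N+\frac p2N(b-1)$ parameters. ∎

### A.4 Proof of Theorem 3

**Part (a).** We define *alternating* layouts recursively. The layout on zero digits is alternating. A layout on $p\ge1$ digits is alternating if its slabs are intervals, each slab carries an alternating layout on $p-1$ digits, and consecutive slabs carry opposite layouts. This class is closed under reversal, so it contains the snake layout.

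We prove the claim for all alternating layouts by induction on $p\ge0$. For fixed $\mathbf M$, the correspondence between $\mathbf k$ and $\mathbf\Lambda=\operatorname{diag}(\mathbf{DUk})$ is a linear bijection. Every entry and every minor of $\mathbf K=\mathbf U^{-1}\mathbf\Lambda\mathbf U$ is a polynomial in $\mathbf\Lambda$ and the free entries of the factors. There are finitely many conditions to check, so it suffices to satisfy each one with its own choice of parameters. The case $p=0$ is trivial.

Number the slabs in time order. Write a position as $(c,\rho)$, where $c$ is its slab and $\rho\in[s]$ gives its lower digits. The blocks $\mathbf R_\rho$ of $\mathbf B_{p-1}$ are arbitrary unit lower triangular $b\times b$ matrices, and the other factors act within slabs. Therefore

$$\mathbf K[(c',\rho),(c,\sigma)]=\sum_{x\in[b]}\mathbf R_\rho^{-1}[c',x]\;\mathbf X_x[\rho,\sigma]\;\mathbf R_\sigma[x,c].\tag{5}$$

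Here $\mathbf X_x$ is an operator of the same form on $p-1$ digits, for the layout $\prec_x$ of slab $x$. The operators $\mathbf X_x$ can be chosen independently.

*Entries.* Let $(c,\sigma)\preceq(c',\rho)$. There is a slab $x$ with $c\le x\le c'$ and $\sigma\preceq_x\rho$. Indeed, if $c=c'$ we take $x=c$. Otherwise one of $c$ and $c+1$ works, since their layouts are opposite.

By induction, choose $\mathbf X_x$ with $\mathbf X_x[\rho,\sigma]\ne0$. Set the operators of the other slabs to zero. Let every block of $\mathbf B_{p-1}$ be $\exp(\mathbf S)$, where $\mathbf S$ is the lower shift matrix. All entries of $\exp(\pm\mathbf S)$ on or below the diagonal are nonzero. So the sum (5) has exactly one nonzero term.

*Ranks.* Let $0<t<N$ and write $t=cs+t'$ with $t'\in[s]$. If $\mathbf X_x=x\mathbf I$ for all $x$, then $\mathbf K$ is a direct sum, over the $(p-1)$-lines, of the matrices $\mathbf R_\rho^{-1}\operatorname{diag}(0,\dots,b-1)\mathbf R_\rho$. The diagonal entries are distinct, so each summand can be any lower triangular matrix with this diagonal. In particular, each summand can have full rank across the cut.

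Each line has $c$ or $c+1$ positions before the cut. If $c\ne(b-1)/2$, these two numbers are both at most $b/2$ or both at least $b/2$. The ranks on the lines then add up to $\min(t,N-t)$.

If $c=(b-1)/2$, let each $\mathbf R_\rho$ agree with the identity in row and column $c$, so that slab $c$ splits off. The construction above gives rank $cs$ on the other slabs. By induction, $\mathbf X_c$ can contribute rank $\min(t',s-t')$. The total is again $\min(t,N-t)$.

**Part (b).** By the proof of Theorem 1, $\mathbf M_1$ is a staircase. Choose a permutation matrix $\mathbf\Pi$ such that $\mathbf L=\mathbf\Pi\mathbf M_1$ is lower triangular. Each row of $\mathbf L$ has a nonzero diagonal entry and is supported on one residue class modulo $b$. Hence $\mathbf L$ and $\mathbf L^{-1}$ have zero first subdiagonal.

We have $\mathbf K(\mathbf k)=\mathbf L^{-1}\mathbf X\mathbf L$, where $\mathbf X=\mathbf\Pi\mathbf B_0^{-1}\mathbf\Lambda\mathbf B_0\mathbf\Pi^{-1}$ and $\mathbf\Lambda$ is diagonal. The matrix $\mathbf X$ is lower triangular because $\mathbf K(\mathbf k)$ is. It is also block diagonal for a partition of $[N]$ into $N/b$ classes, and this partition does not depend on $\mathbf k$. Thus

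$$\mathbf K(\mathbf k)[t+1,t]=\frac{\mathbf L[t,t]}{\mathbf L[t+1,t+1]}\,\mathbf X[t+1,t]$$

vanishes whenever $t$ and $t+1$ lie in different classes. This happens for at least $N/b-1$ values of $t$. ∎

### A.5 Proof of Proposition 1

Let $\mathbf A$ consist of the first $n$ columns of $\mathbf M$, and $\mathbf C$ of the first $n$ rows of $\mathbf M^{-1}$. Then $\mathbf{CA}=\mathbf I$ and $\mathbf K(\mathbf k)=\mathbf C\operatorname{diag}(\mathbf{Ak})\mathbf A$.

The kernels for which $\mathbf K(\mathbf k)$ has zero diagonal form a space of dimension $n-\delta$. Its image under $\mathbf A$ has the same dimension, so it projects onto some set of $n-\delta$ coordinates. Choose such a kernel with $\mathbf{Ak}$ equal to 1 on those coordinates. The matrix

$$\mathbf I-\mathbf K(\mathbf k)=\mathbf C\big(\mathbf I-\operatorname{diag}(\mathbf{Ak})\big)\mathbf A$$

is unit triangular and so has rank $n$. The right side has rank at most $N-(n-\delta)$. ∎

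### A.6 Proof of Theorem 4

We first find a common denominator for the basis functions.

**Lemma 2.** *There is a polynomial $G$, depending only on the tower, with $G(0)=1$ and $G(\alpha_i)\neq0$ for all $i$, such that:*

- *$G^bq_j$ is a polynomial of degree less than $N$, for every $j$;*
- *$G^hq_j$ is a polynomial of degree less than $n$, for every $j<n$.*

*Moreover, $q_j$ vanishes at $0$ to order exactly $j$.*

*Proof.* Put $G_0=1$ and $G_{a+1}=G_a^b\,g(z_a)$. We claim that $G_a$ is a polynomial of degree less than $b^a$, with $G_a(0)=1$ and $z_a=Z^{b^a}/G_a$. This is clear for $a=0$. If it holds for $a$, then for every polynomial $f$,

$$\deg f<m\ \Longrightarrow\ G_a^{m-1}f(z_a)\text{ is a polynomial of degree at most }(m-1)b^a.\tag{6}$$

Applying (6) to $G_{a+1}=G_a\cdot G_a^{b-1}g(z_a)$ gives the degree bound for $a+1$. The other two assertions follow from $z_a(0)=0$ and the definition of $z_{a+1}$. The recursion also shows that $G_a(\alpha_i)\ne0$.

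Let $G=G_{p-1}$. Telescoping gives $Gw=\prod_{a\le p-2}G_a^{b-1}$, and so

$$G^mq_j=G^{m-1}\ell_{p-1,j}(z_{p-1})\cdot\prod_{a=0}^{p-2}G_a^{b-1}\,\ell_{a,\;j\bmod b^{a+1}}(z_a).$$

If $\deg\ell_{p-1,j}<m$, then by (6) this is a polynomial of degree at most $(m-1)s+(s-1)=ms-1$. Take $m=b$ for general $j$, and $m=h$ for $j<n$.

Finally, $w(0)=1$ and $z_a$ vanishes to order $b^a$. So $q_j$ vanishes to order $\sum_aj_ab^a=j$. ∎

**Part (a).** The value $z_a(\alpha_i)$ depends only on $i\bmod b^{p-a}$. Hence (3) has the form (4), and $\mathbf M$ is Monarch.

Let $V=\{f/G^b:\deg f<N\}$. The functions $q_j$ lie in $V$ and have distinct orders of vanishing, so they form a basis of $V$. Evaluation at the $N$ distinct points $\alpha_i$ is injective on $V$. Therefore $\mathbf M$ is invertible.

Put $k(Z)=\sum_{j<n}k_jq_j$ and $u(Z)=\sum_{j<n}u_jq_j$. By Lemma 2, their product lies in $V$. Its values at the points $\alpha_i$ form the vector $\mathbf M(\mathbf k,\mathbf 0)\odot\mathbf M(\mathbf u,\mathbf 0)$. So $\Phi_{\mathbf M}(\mathbf k,\mathbf u)$ lists the first $n$ coordinates of $k(Z)u(Z)$ in the basis $(q_j)$.

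Let $\mathbf Q$ be the $n\times n$ matrix whose $j$th column holds the Taylor coefficients of $q_j$ modulo $Z^n$. It is lower triangular and invertible. Since $q_j\equiv0\pmod{Z^n}$ for $j\ge n$, we obtain

$$\Phi_{\mathbf M}(\mathbf k,\mathbf u)=\mathbf Q^{-1}(\mathbf{Qk}*\mathbf{Qu}).\tag{7}$$

Thus $\mathbf K(\mathbf k)$ is a lower triangular Toeplitz matrix conjugated by $\mathbf Q$. It is lower triangular, with constant diagonal $(\mathbf{Qk})_0$.

**Part (b).** For $a\le p-2$, normalize the lowest nonzero coefficient of each $\ell_{a,t}$ to be 1. These levels then have $\sum_{a\le p-2}b^a\binom b2=(N-b)/2$ free coefficients. Fix $\ell_{p-1,t}$ for all $t\ge n$. The other top-level polynomials have $s\binom{h+1}2=Nb/8+N/4$ coefficients.

Finally, fix the factors $\ell_{a,1}$ of $q_1$. This removes $(p-1)(b-1)-1+h$ coefficients and leaves

$$\tfrac18Nb+\tfrac34N-p(b-1).$$

By Fact 1, it suffices to show that $\Phi_{\mathbf M}$ determines these remaining coefficients.

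Suppose that two choices, with Taylor matrices $\mathbf Q$ and $\mathbf Q'$, give the same map. By (7), $\mathbf Q'\mathbf Q^{-1}$ is an automorphism of the algebra $\mathbb F[Z]/(Z^n)$. It fixes $q_1$, which vanishes to order one and so generates the algebra. Hence $\mathbf Q=\mathbf Q'$. For $j<n$ the polynomial $G^hq_j$ has degree less than $n$, so $q_j$ itself is determined.

The products $\prod_az_a^{m_a}$ with $m_a\in[b]$ have distinct orders of vanishing and are linearly independent. Therefore $q_j/w$ determines the tensor product of the coefficient vectors of its $p$ factors. The normalization then determines each factor. Since $n\ge s$, every free polynomial occurs in some $q_j$ with $j<n$.

**Part (c).** In the Fourier tower, the choice $\ell_{a,t}=X^{t_a}$ gives $q_j=Z^j$. Then $\mathbf M=\mathbf F$ and $\mathbf Q=\mathbf I$.

Now take any admissible real polynomials $\ell_{a,t}$. For $\varepsilon>0$, use the polynomials $\ell_{a,t}(\varepsilon^{-b^a}X)$ in the Chebyshev tower, and call the resulting basis $q_j^\varepsilon$. Then

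$$q^\varepsilon_j(\varepsilon Z)=w(\varepsilon Z)\prod_a\ell_{a,\;j\bmod b^{a+1}}\!\left(\frac{Z^{b^a}}{G_a(\varepsilon Z)}\right)\;\longrightarrow\;\prod_a\ell_{a,\;j\bmod b^{a+1}}\big(Z^{b^a}\big)$$

coefficientwise as $\varepsilon\to0$. The substitution $Z\mapsto\varepsilon Z$ is an automorphism of $\mathbb R[Z]/(Z^n)$, so applying it to the basis does not change (7). The limiting Taylor matrix is that of the Fourier tower and is invertible. Hence the maps converge.

Full receptive field is an open condition on the map, and $*$ satisfies it. So it holds for some member of each family. The entries of $\Phi_{\mathbf M}$ are rational functions of the parameters, so it holds for almost every member. ∎

### A.7 Proof of Theorem 5

Let $\Gamma$ be the group of level-$(p-1)$ factors whose blocks have the form $\operatorname{diag}(\mathbf I_h,\mathbf H)$, with a separate $\mathbf H\in GL_h(\mathbb C)$ for each block. It is irreducible of dimension $sh^2$. Right multiplication by $\Gamma$ preserves the Monarch class. It also preserves the first $n$ columns of $\mathbf M$ and the first $n$ rows of $\mathbf M^{-1}$, and hence $\Phi_{\mathbf M}$.

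Let $\mathcal F$ be the given family, and let $Y$ be the Zariski closure of $\mathcal F\Gamma$ in $GL_N(\mathbb C)$. Then $Y$ is irreducible, is stable under $\Gamma$, and contains $\mathbf F$. Every nonempty fiber of $\mathbf M\mapsto\Phi_{\mathbf M}$ on $Y$ contains a coset of $\Gamma$. By Fact 3, the family has dimension at most $\dim Y-sh^2$.

We bound $\dim Y$ by Fact 2. Write $\mathbf M=\mathbf F(\mathbf I+\varepsilon\mathbf E)$, and for $d,j\in[N]$ put $e_d(j)=\mathbf E[j-d,j]$. Matrix indices are taken modulo $N$.

**Lemma 3.** *Every tangent vector to $Y$ at $\mathbf F$ satisfies the following conditions.*

*(P) If $1\le a<p$ and $b^a\nmid d$, then $e_d$ has period $b^a$.*

*(C) If $j,l\in[n]$ and $\min(j,l)<d\le j+l$, then $e_d(j+l)=e_d(j)+e_d(l)$.*

*Proof.* Let $i\equiv i'\pmod{b^{p-a}}$ and $j\equiv j'\pmod{b^a}$. In (4), the factors of index at least $a$ do not distinguish $i$ from $i'$. The other factors do not distinguish $j$ from $j'$. So on $Y$,

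$$\mathbf M[i,j]\,\mathbf M[i',j']=\mathbf M[i,j']\,\mathbf M[i',j].$$

We have $\mathbf M[i,j]=\omega^{ij}\big(1+\varepsilon\sum_de_d(j)\omega^{-id}\big)$. To first order, the identity says that the function

$$i\mapsto\sum_d\big(e_d(j)-e_d(j')\big)\omega^{-id}$$

has period $b^{p-a}$. Its Fourier coefficients therefore vanish unless $b^a\mid d$. This proves (P).

The matrix $\mathbf F$ computes cyclic convolution of length $N$. Apply $\Phi_{\mathbf M}$ to the $j$th and $l$th unit vectors. The first-order term of output $i$ is

$$\mathbf E[i-l,j]+\mathbf E[i-j,l]-\mathbf E[i,j+l].$$

Since $\Phi_{\mathbf M}$ is symmetric in its two arguments, causality makes this term vanish for $0\le i<\max(j,l)$. Taking $i=j+l-d$ proves (C). ∎

The conditions for different $d$ involve disjoint sets of variables. Let $\tau_d$ be the dimension of the space of functions $e=e_d$ that satisfy them. Then $\dim Y\le\sum_d\tau_d$. Clearly $\tau_0\le N$, and (P) gives $\tau_1\le b$.

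For $d\ge2$, define the integer interval

$$J_d=\big[\max(0,d-n+1),\ \min(d,n)-1\big].$$

If $j$ and $j+1$ lie in $J_d$, then (C) applies to both $(j,n-1)$ and $(j+1,n-2)$. Subtracting gives $e(j+1)-e(j)=e(n-1)-e(n-2)$. So $e$ is affine on $J_d$.

**Diagonals with $2\le d<n$.** The pair $(0,n-1)$ gives $e(0)=0$, so $e(j)=je(1)$ on $J_d=[0,d-1]$. The pairs $(1,l)$ with $d-1\le l<n$ extend this formula to $[0,n]$. The pairs $(j,n-1)$ with $j<d$ extend it to $[0,n+d-2]$. Hence $\tau_d\le n-d+2$.

If $s\nmid d$, then $e$ also has period $s\le n$. This forces $e(1)=0$ and then $e=0$. So these diagonals contribute at most

$$\sum_{m=1}^{h-1}(n-ms+2)=\tfrac12sh(h-1)+2(h-1).\tag{8}$$

**Diagonals with $n\le d<N$ and $s\mid d$.** Put $r=N-d$. The interval $J_d$ has $r-1$ points, and $e$ has at most two degrees of freedom on it. The pairs $(j,n-1)$ with $j\in J_d$ determine $e$ at the $r-1$ further points of $[d,N-2]$. Hence $\tau_d\le N-2r+4$. These diagonals contribute at most

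$$\sum_{m=1}^{h}(N-2ms+4)=sh(h-1)+4h.\tag{9}$$

**Diagonals with $n\le d<N$ and $s\nmid d$.** Write $r=N-d=mb^v$ with $b\nmid m$, so that $v\le p-2$. By (P), $e$ has period $b^{v+1}$.

Suppose first that $r-1>b^{v+1}$. Then $e$ is affine on an interval with more points than its period, so it is constant. Condition (C) for the pair $(n-1,n-1)$ makes the constant zero, and $\tau_d=0$.

Otherwise the $r-1$ points of $J_d$ are distinct modulo $b^{v+1}$, and so $\tau_d\le b^{v+1}-r+3$. In this case either $1\le m\le b-1$, or $r=b+1$ and $\tau_d\le2$. These diagonals contribute at most

$$2+\sum_{v=0}^{p-2}\sum_{m=1}^{b-1}\big((b-m)b^v+3\big)=\tfrac12(N-b)+3(p-1)(b-1)+2.\tag{10}$$

**Total.** Add (8), (9), (10) and the bound $\tau_0+\tau_1\le N+b$. Using $sh=N/2$ and $sh^2=Nb/4$, we obtain

$$\dim Y-sh^2\;\le\;\tfrac18Nb+\tfrac34N+\tfrac72b+3(p-1)(b-1)\;\le\;\tfrac18Nb+\tfrac34N+4pb .$$

This proves the theorem. ∎
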